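# How Many Batches Preserve the Minimax Risk of a Gaussian Bandit with Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $N$ data items be split into at most $K$ batches of prescribed sizes, each processed by one of $J$ methods with Gaussian incomes. The number $J$ is fixed, and the means differ by at most a fixed multiple of the largest standard deviation. We compare the losses, uniformly in the variances, with the minimax risk of one-by-one processing with known variances. If the variances are unknown and only batch totals are observed, the best possible ratio tends to 1 if and only if $K-J\log_2\ln N-J\log_2\ln\ln N\to\infty$. If the variances are known, or the individual incomes of the first $J$ batches are observed, the same criterion holds without the last term. For every $K$ we find the logarithm of the ratio up to constant factors and an additive constant. The upper bounds extend to incomes with a bounded standardized exponential moment.

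## 1. INTRODUCTION

We study batch processing in the multi-armed bandit problem. There are $N$ data items and $J\ge2$ processing methods. An item processed by method $\ell$ yields a Gaussian income with mean $m_\ell$ and variance $D_\ell\ge0$, independently of the other items. Before the control starts, the data are partitioned into at most $K$ batches of sizes $M_1,M_2,\ldots$. A strategy $\sigma$, possibly randomized, assigns a single method $y_k$ to the $k$th batch on the basis of the preceding batches. For $\theta=(m,D)$ the loss function is
$$L_N(\sigma,\theta)=\mathbf E_{\sigma,\theta}\sum_kM_k\bigl(\max_\ell m_\ell-m_{y_k}\bigr).\tag{1.1}$$
Put $s_\ell=D_\ell^{1/2}$ and $s=\max_\ell s_\ell$. A parameter is admissible if $s>0$ and $|m_i-m_\ell|\le2Cs$ for all $i,\ell$, where $C>0$ is fixed. For $J=2$ this is the setting of Kolnogorov [1, Remark 3], with the bound on the means made scale invariant.

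Let $R_N(D)$ be the minimax risk over admissible $m$ when $D$ is known and the items are processed one by one. Throughout, $a$ and $A$ denote positive constants that depend only on $J$ and $C$ and may change from line to line, and $N$ is sufficiently large. We have
$$as\sqrt N\le R_N(D)\le As\sqrt N.\tag{1.2}$$
The lower bound is the usual two-point bound for the method with the largest variance. The upper bound follows from the estimate $39s\sqrt{JN}+\sum_\ell(\max_i m_i-m_\ell)$ for the MOSS strategy [2, Theorem 9.1]. Rescaling the incomes and adding independent noise to them show, respectively, that
$$R_N(\lambda D)=\lambda^{1/2}R_N(D),\qquad R_N(D')\le R_N(D)\ \text{ if } D'_\ell\le D_\ell\text{ for all }\ell.\tag{1.3}$$

The minimax approach goes back to [3, 4]. In [1] it is argued, from a scaling identity and computations, that batch processing hardly increases the minimax risk when there are enough batches, and that the variances need not be known. Equal batches, however, cause large losses when the means are far apart. Small initial batches reduce these losses but give poor variance estimates, and [1] ends by posing the design of the initial stage as an open problem.

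To make the question precise, consider three kinds of information, indexed by $p$. Batch totals are observed in all three.

- $p=0$: the variances are known to the strategy.
- $p=1$: the variances are unknown, but the individual incomes of the first $J$ batches are also observed, as suggested in [1].
- $p=2$: the variances are unknown, and nothing but the totals is observed.

Define the price of batch processing by
$$Q_p(N,K)=\inf\ \sup_\theta\frac{L_N(\sigma,\theta)}{R_N(D)}.\tag{1.4}$$
The infimum is over partitions and strategies of kind $p$, and the supremum is over all admissible means and variances. With known variances, individual incomes can be simulated from totals, so $1\le Q_0\le Q_1\le Q_2$. Put
$$\varphi_0(k)=\varphi_1(k)=2^{-k/J},\qquad \varphi_2(k)=k2^{-k/J},\qquad x_p=\varphi_p(K)\ln N.$$
Our main result (Theorems 1–3) is that, for $p=0,1,2$ and all $K\ge1$,
$$ae^{ax_p}\le Q_p(N,K)\le Ae^{Ax_p},\tag{1.5}$$
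and that, for any sequence $K=K(N)$,
$$Q_p(N,K)\to1\quad\Longleftrightarrow\quad x_p\to0.\tag{1.6}$$
Thus the minimax risk is preserved, with its exact constant, if and only if $K-K_p^*\to\infty$, where
$$K_0^*=K_1^*=J\log_2\ln N,\qquad K_2^*=J\log_2\ln N+J\log_2\ln\ln N.$$
If $K-K_p^*\to-\infty$, the price tends to infinity. For fixed $K$ the price is of polynomial order in $N$, and estimating the variances from totals multiplies its exponent by a factor of order $K$.

The closest earlier results assume a known variance bound. If a batch may be divided among the methods, the minimax risk with $K$ batches has order $N^{1/(2-2^{1-K})}$ up to logarithmic factors [5, 6], and choosing the batch sizes adaptively does not improve this exponent [6]. Similar results hold for a limited number of switches [7, 8]. For $p=0$, estimate (1.5) is the analogue of these results in our model. They do not address the exact minimax constant. Batch strategies that approach it are studied in [1, 9] for means at distance of order $N^{-1/2}$, while [10] attains the optimal logarithmic losses for fixed means with few batches on average. Unknown variances in one-by-one processing are treated in [11].

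We borrow successive elimination and doubly exponential batch sizes from [5–7], and the estimation of a variance from a first sample from Stein [12]. To our knowledge, criterion (1.6) and both bounds for $p=2$ are new.

Section 2 constructs the initial stage of the control. Sections 3 and 4 prove the upper and lower bounds. Section 5 shows that for two methods the factor $K$ in the exponent disappears if batch sizes may be chosen during the control. Section 6 concludes.

## 2. THE INITIAL STAGE OF THE CONTROL

In this section and the next, $p\in\{1,2\}$, and the incomes need not be Gaussian. We assume only that they are independent, and that the incomes $\xi$ of method $\ell$ have a common law with mean $m_\ell$, variance $D_\ell$, and
$$\mathbf E\exp\bigl(|\xi-m_\ell|/(\beta s_\ell)\bigr)\le2\quad\text{if }s_\ell>0.\tag{2.1}$$
Gaussian incomes satisfy this with $\beta=2$. Constants in these two sections may also depend on $\beta$. For large $n$, the standardized total $Z$ of $n$ incomes satisfies
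$$\mathbf Ee^{2|Z|}\le A,\qquad \sup_z|\Pr(Z\le z)-\Phi(z)|\le An^{-1/2},\tag{2.2}$$
the second bound being the Berry–Esseen inequality.

Fix $h\ge h_0$, where $h_0$ is a sufficiently large constant, and let $N$ be large in terms of $h$. The constants $A$ do not depend on $h$. Put $\omega_r=0$ if $p=1$ and $\omega_r=1/(r-1)$ if $p=2$. Define
$$h_1=\dots=h_4=\tfrac12\ln N+\ln\ln N,\qquad h_{r+1}=\tfrac12(1+\omega_r)h_r+4\ln h_r\quad(r\ge4),\tag{2.3}$$
up to the first index $T$ with $h_T\le h$. Set $n_r=\lceil Ne^{-h_r}\rceil$ and, for $r\ge4$, $z_r=h_r^3e^{\omega_rh_r/2}$.

**Lemma 1.** *We have $T\to\infty$ as $N\to\infty$, and*
$$\sum_{r\le T}h_r^{-1}\le A/h,\qquad J\sum_{r\le T}n_r\le\min(An_T,N/2),\qquad h_r\le A\varphi_p(Jr)\ln N\quad(r\le T).$$

**Proof.** For $4\le r<T$ we have $h_r/2\le h_{r+1}\le3h_r/4$. Hence $T\to\infty$, $h_T\ge h/2$, and $n_{r+1}\ge2n_r$ for these $r$. This gives the first two bounds. Next,
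$$h_{r+1}\le\tfrac12(1+\omega_r)h_r\bigl(1+8h_r^{-1}\ln h_r\bigr).$$
The product of the last factors is bounded, because $h_r$ decreases geometrically. For $p=2$ we also have $\prod_{i=4}^{r-1}(1+\omega_i)=(r-1)/3$. The third bound follows. △

The initial stage consists of rounds $r=1,\ldots,T$, and round $r$ has $J$ batches of size $n_r$. At the start all methods are active. In each round every active method $\ell$ receives one batch, with total $X_{\ell r}$. Spare batches go to any active method, and their totals are ignored.

After round $r\ge4$, put $\hat m_{\ell r}=X_{\ell r}/n_r$. If $p=2$, estimate the variance by
$$\hat s_{\ell r}^2=\frac1{r-1}\sum_{i<r}n_i\bigl(X_{\ell i}/n_i-\hat m_{\ell r}\bigr)^2.$$
If $p=1$, let $\hat s_{\ell r}^2$ be the average of $(\xi-\xi')^2/2$ over $\lfloor n_1/2\rfloor$ disjoint pairs of incomes in the first batch of method $\ell$. Put $w_{\ell r}=z_r\hat s_{\ell r}/\sqrt{n_r}$. Method $i$ is eliminated if
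$$\hat m_{ir}+w_{ir}<\max_{\ell\text{ active}}(\hat m_{\ell r}-w_{\ell r}).\tag{2.4}$$
A method attaining this maximum stays active. Let $S_r$ be the set of methods that remain, and let $\Gamma_r=\max_{i,\ell\in S_r}|m_i-m_\ell|$.

**Lemma 2.** *End the stage after a prescribed round $r$, $4\le r\le T$, and process the remaining items by methods from $S_r$ in any way. Let $L'$ be the expected loss on these items relative to the best method in $S_r$. Then*
$$L_N\le L'+As\sqrt N/h,\qquad \mathbf E\Gamma_r^2\le As^2e^{2h_r}/N.\tag{2.5}$$

**Proof.** We may suppose that independent totals $X_{\ell r}$ are generated for all methods, active or not. Put $\eta_{\ell r}=|\hat m_{\ell r}-m_\ell|$. We first show that, for $4\le r\le T$,
$$\mathbf E(\eta_{\ell r}-w_{\ell r})^+\le\frac{As}{h_r\sqrt N}.\tag{2.6}$$
Assume $s_\ell>0$, since otherwise the left side vanishes. Let $Z_i$ be the standardized total $X_{\ell i}$, and let $\varepsilon=h_r/z_r$. Then
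$$(\eta_{\ell r}-w_{\ell r})^+\le s_\ell n_r^{-1/2}|Z_r|\bigl(\mathbf 1\{|Z_r|>h_r\}+\mathbf 1\{\hat s_{\ell r}\le\varepsilon s_\ell\}\bigr).$$
By (2.2), $\mathbf E|Z_r|\mathbf 1\{|Z_r|>h_r\}\le Ae^{-h_r}$. Since $n_r^{-1/2}\le e^{h_r/2}/\sqrt N$, it suffices to prove that
$$\Pr(\hat s_{\ell r}\le\varepsilon s_\ell\mid Z_r)\le e^{-h_r/2}/h_r.\tag{2.7}$$

For $p=1$ the estimate $\hat s_{\ell r}$ is independent of $Z_r$. Chebyshev's inequality bounds the probability by $A/n_1=N^{-1/2+o(1)}$, whereas the right side of (2.7) is at least $N^{-1/4-o(1)}$.

For $p=2$ we have
$$(r-1)\hat s_{\ell r}^2/D_\ell=\sum_{i<r}(Z_i-c_i)^2,\qquad c_i=(n_i/n_r)^{1/2}Z_r.\tag{2.8}$$
Given $Z_r$, the summands are independent. By the exponential Markov inequality and (2.2), the probability in (2.7) is at most
$$e^{r-1}\prod_{i<r}\mathbf E\bigl(e^{-(Z_i-c_i)^2/\varepsilon^2}\mid Z_r\bigr)\le\bigl(A(\varepsilon+n_1^{-1/2})\bigr)^{r-1}.$$
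Here $\varepsilon\ge N^{-1/12-o(1)}\ge n_1^{-1/2}$. The bound is therefore at most $(A/h_r^2)^{r-1}e^{-h_r/2}$, which proves (2.7) if $h_0$ is large. Thus (2.6) holds.

Suppose that a best active method $i$ is eliminated in round $r$, and let $\ell$ attain the maximum in (2.4). Then
$$m_i-m_\ell<(\eta_{ir}-w_{ir})+(\eta_{\ell r}-w_{\ell r}).$$
By (2.6) and Lemma 1, the expected decrease of the best active mean over the whole stage is at most $As/(h\sqrt N)$. Its contribution to the loss is at most $As\sqrt N/h$.

The rule (2.4) also gives
$$\Gamma_r\le2\max_{\ell\in S_r}(\eta_{\ell r}+w_{\ell r}).\tag{2.9}$$
Since $\mathbf E\hat s_{\ell r}^2\le2D_\ell$, we obtain $\mathbf E\Gamma_r^2\le As^2z_r^2/n_r$, which implies the second bound in (2.5). By (2.3), the expected loss in round $r+1$ relative to the best active method is at most
$$Jn_{r+1}\mathbf E\Gamma_r\le As\sqrt N\,z_re^{h_r/2-h_{r+1}}=As\sqrt N/h_r.$$
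The first four rounds cost at most $8JCsn_1\le As\sqrt N/\ln N$. Summation using Lemma 1 completes the proof. △

## 3. A SUFFICIENT NUMBER OF BATCHES

**Theorem 1.** *Let $p\in\{1,2\}$. For every $K\ge1$ there are a partition into at most $K$ batches and a strategy of kind $p$ such that*
$$L_N\le Ae^{Ax_p}R_N(D).\tag{3.1}$$
*If $K=K(N)$ and $x_p\to0$, they can be chosen so that*
$$L_N\le(1+o(1))R_N(D).\tag{3.2}$$
*Both bounds are uniform over income distributions that satisfy (2.1) and have admissible means and variances. Here $R_N(D)$ is the Gaussian minimax risk.*

**Proof.** If $K\le4J$, then $x_p\ge a\ln N$, and (3.1) follows from $L_N\le2CsN$. Otherwise take $h=h_0$, end the initial stage after round $r=\min(T,\lfloor(K-1)/J\rfloor)$, and give all remaining items, as one batch, to an active method. Lemma 1 gives $h_r\le h_0+Ax_p$. Lemma 2 gives $L'\le N\mathbf E\Gamma_r\le As\sqrt Ne^{h_r}$. Together with (1.2) and (2.5), this proves (3.1).

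To prove (3.2), fix a large $h$, then a large integer $K_1$, and then a small $\delta\le\min(1/2,C/6)$. Run the whole initial stage, and divide the remaining items into $K_1$ batches whose sizes differ by at most one.

This partition is eventually allowed. Indeed, $h_{T-1}>h$ and Lemma 1 give $\varphi_p(J(T-1))\ln N\ge a$. Hence $K\le JT+K_1$ would keep $x_p$ bounded away from zero.

Write $S=S_T$ and $\Gamma=\Gamma_T$, and omit the index $T$ from the estimates. Let $G$ be the event that, for all $\ell$,
$$|\hat s_\ell^2-D_\ell|\le\delta D_\ell,\qquad \eta_\ell+w_\ell\le\delta s_\ell.$$
Its probability tends to 1 uniformly. For $p=2$ the first inequality follows from (2.8), because $T\to\infty$, the fourth moments of $Z_i$ are bounded, and $\sum c_i^2\le AZ_T^2$. For $p=1$ it follows from Chebyshev's inequality. The second follows from $\mathbf E(\eta_\ell+w_\ell)^2\le AD_\ell e^{2h}/N$.

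On the last $K_1$ batches we imitate one-by-one processing. Put $\tilde D_\ell=\hat s_\ell^2$ for $\ell\in S$ and $\tilde D_\ell=0$ otherwise, and let $\tilde s=\max_{\ell\in S}\hat s_\ell$. If $\tilde s=0$, use any active method; on $G$ we then have $\Gamma=0$. Otherwise choose $i\in S$ and give every eliminated method the fictitious constant income $\hat m_i-C\tilde s$.

On $G$, (2.9) gives $\Gamma\le4\delta\tilde s$, and $\eta_i\le2\delta\tilde s$. So the fictitious income does not exceed any active mean, and the resulting vector of means is admissible for $\tilde D$. Take a one-by-one strategy $\tilde\sigma$ for the Gaussian problem with variances $\tilde D$ whose maximal loss is at most $(1+\delta)R_N(\tilde D)$. (Rounding the variance estimates to a fine geometric grid makes this choice measurable.) On $G$, this loss is at most $(1+\delta)^{3/2}R_N(D)$ by (1.3).

We run $\tilde\sigma$ as follows.

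- When it requests an eliminated method, it receives the fictitious income.
- When it requests $\ell\in S$, it receives the next value from a store kept for that method.
- If that store is empty, the next batch, of size $M$ say, is first processed by method $\ell$. We add independent $\mathcal N(0,\delta M\hat s_\ell^2)$ noise to its total. We then store $M$ values that add up to this perturbed total and whose deviations from their average are those of an independent $\mathcal N(0,\hat s_\ell^2)$ sample.

The imitation ends when a batch is needed and none is left, or when $\tilde\sigma$ has made $N$ requests. In the latter case, any remaining batches go to an active method.

Condition on an outcome of the initial stage in $G$. Suppose first that every perturbed total has the law $\mathcal N(Mm_\ell,M\hat s_\ell^2)$. Then $\tilde\sigma$ receives independent Gaussian incomes with variances $\tilde D$. If the batches run out, at most $2JN/K_1$ processed items remain unused. If $\tilde\sigma$ finishes, the number of unused items is at most the number of fictitious requests, and each fictitious request costs $\tilde\sigma$ at least $\Gamma$. Thus the expected loss relative to the best method in $S$ is at most
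$$(1+\delta)^{3/2}R_N(D)+2JN\Gamma/K_1.$$

The actual law of a perturbed total is within $A\delta+o(1)$ of the supposed law in total variation. Indeed, by (2.2) the standardized total converges to the normal law in the Wasserstein distance. Gaussian smoothing turns this into convergence in total variation, and the variances differ by a factor $1+O(\delta)$.

The loss on the last $K_1$ batches never exceeds $N\Gamma$, whether or not $G$ holds. Lemma 2 and the Cauchy–Schwarz inequality now give
$$\frac{L_N}{R_N(D)}\le(1+\delta)^{3/2}+\frac Ah+Ae^h\Bigl(\frac1{K_1}+K_1\delta\Bigr)+o(1).$$
The right side can be made arbitrarily close to 1 by choosing $h$, $K_1$, and $\delta$ in this order. A diagonal choice yields (3.2). △

Since $Q_0\le Q_1$, the theorem gives the upper bound in (1.5) and the sufficiency in (1.6) for $p=0$ too.

## 4. A NECESSARY NUMBER OF BATCHES

From now on the incomes are Gaussian. As $Q_1\ge Q_0$, it suffices to treat $p=0$ and $p=2$. Since $\varphi_p(K')\ge a\varphi_p(K)$ for $1\le K'\le K$, we may assume that there are exactly $K$ batches. Fix a partition and a strategy such that, for some $g\ge1$,
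$$L_N(\sigma,\theta)\le e^gs\sqrt N\quad\text{for all admissible }\theta.\tag{4.1}$$

The batch sizes need not increase with time, so we rank the batches by size, breaking ties arbitrarily. Let $N\mu_1\le\dots\le N\mu_K$ be the sizes, and put
$$t_k=N^{-1}+\mu_1+\dots+\mu_k,\qquad \tau_k=-\ln t_k,$$
with $t_k=1/N$ for $k\le0$. Note that $\tau_k\ge-\ln2$ and $\tau_K<0$. Let $\nu_k$ be the earliest batch of rank at least $k$.

Put $c=\min(1,C)$. Let $\mathbf P_0$ correspond to zero means and unit variances. Let $\mathbf P_{b,d}$ differ from it only in that $m_b=d/\sqrt N$. The next lemma adapts the change-of-measure argument of [5].

**Lemma 3.** (i) *Let an event $F$ be determined at the moment when the method for a given batch is chosen. Suppose that, on $F$, method $b$ has processed at most $tN$ items before this batch. If $d^2t\le1$, then $\mathbf P_{b,d}(F)\ge\mathbf P_0(F)^2/e$.*

(ii) *Let $t\ge1/N$, and let $F$ be the event that some method has processed at most $tN$ items before $\nu_k$. Then $\mu_k\mathbf P_0(F)^2\le Ae^g\sqrt t$.*

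(iii) *For $1\le k\le K$,*
$$\mu_k\le Ae^g\sqrt{t_{k-J}},\qquad \tau_k\ge\tau_{k-J}/2-Ag.\tag{4.2}$$

**Proof.** (i) Let $\Lambda_d$ be the likelihood ratio of $\mathbf P_{b,d}$ to $\mathbf P_0$ for the history before the batch. On $F$ we have $\Lambda_d\Lambda_{-d}\ge e^{-d^2t}\ge1/e$. Hence
$$e^{-1/2}\mathbf P_0(F)\le\mathbf E_0\mathbf 1_F(\Lambda_d\Lambda_{-d})^{1/2}\le\mathbf P_{b,d}(F)^{1/2}.$$

(ii) Split $F$ according to a method $b$ that has processed at most $tN$ items, and according to whether $b$ receives $\nu_k$. One of these $2J$ events has probability at least $\mathbf P_0(F)/(2J)$. Take $d=-c/\sqrt t$ if $b$ receives $\nu_k$ on this event, and $d=c/\sqrt t$ otherwise. By (i), the loss under $\mathbf P_{b,d}$ is at least $a\sqrt N\mu_k\mathbf P_0(F)^2/\sqrt t$. Now apply (4.1).

(iii) Some method receives none of the batches of ranks $k-J+1,\ldots,k-1$. So the event in (ii) is certain for $t=t_{k-J}$, which gives the first inequality. The second follows from $t_k\le t_{k-J}+J\mu_k$. △

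Thus $J$ batches can at best halve $\tau$. The next lemma shows that with unknown variances the $r$th halving falls short by a factor of about $1+1/r$. The reason is that a method seen in only $r$ batches may be a good method with a large variance whose totals happened to agree.

**Lemma 4.** *If $p=2$, then for $1\le k\le K$*
$$\tau_k\ge ak2^{-k/J}\ln N-A(g+k).$$

**Proof.** Put $B=A_0k^2$ with a sufficiently large constant $A_0$. We divide the ranks below $k$ into blocks, starting from $n=k$ and moving down. Given $n>J$, put $d_n=Be^g/\mu_n$.

- If $d_n>c/\sqrt{t_{n-J-1}}$, the ranks $n-J-1,\ldots,n-1$ form a *long* block, and we replace $n$ by $n-J-1$.
- Otherwise the ranks $n-J,\ldots,n-1$ form a *short* block, and we replace $n$ by $n-J$.

The process stops at some $k_0\in[0,J]$, rank 0 being void. Let there be $q$ long and $u$ short blocks, so that $k=k_0+Ju+(J+1)q$.

For a long block, its definition and the bound $t_n\le t_{n-J-1}+(J+1)\mu_n$ give
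$$\tau_n\ge\tau_{n-J-1}/2-A(g+k).\tag{4.3}$$

For a short block, apply Lemma 3(ii) to rank $n$ with $t=t_{n-J-1}$. We get $\mathbf P_0(F)^2\le A/B$, so $\mathbf P_0(F)\le1/(2k)$. Outside $F$, every method receives a batch of this block before $\nu_n$. The order of the batches is not random, so two facts follow. All batches of the block precede $\nu_n$. With $\mathbf P_0$-probability at least $1-1/(2k)$, each method receives exactly one of them.

Number the short blocks from the bottom, and consider the $r$th one, with ranks $n-J,\ldots,n-1$. Put $j_0=(J+1)q+J$ and $j=r+j_0\le k+J$. We claim that
$$\tau_n\ge\tfrac12(1+1/j)\tau_{n-J}-A(g+k).\tag{4.4}$$
Write $d=d_n$, $t=t_{n-J}$, and $\tau=\tau_{n-J}$. We may assume $t\le1/2$, since otherwise (4.4) is trivial.

Let $G$ be the event that each of the first $r$ short blocks gives one batch to each method. Then $\mathbf P_0(G)\ge1/2$. The lower short blocks precede the $r$th one in time. So $G$ is determined when the method for the latest batch of the $r$th block is chosen.

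Choose methods $b$ and $i$ and a subevent $G'\subset G$, of probability at least $1/(2J^2)$, by specifying that $b$ receives this latest batch and $i$ receives the batch of rank $n-J$. On $G'$, method $b$ has processed at most $Nt_{n-J-1}$ items before the latest batch of the block.

Let $\theta$ be the parameter of $\mathbf P_{b,d}$ if $i\ne b$, and that of $\mathbf P_{b,-d}$ if $i=b$. It is admissible because $d\le c\sqrt N$. In both cases $m_i$ is below the largest mean by $d/\sqrt N$. Lemma 3(i) gives $\mathbf P_\theta(G')\ge1/(4eJ^4)$.

By (4.1), the $\mathbf P_\theta$-probability that method $i$ ever receives a batch of rank at least $n$ is at most $e^g/(d\mu_n)=1/B$. Removing this event from $G'$, we obtain an event $G''$ with $\mathbf P_\theta(G'')\ge1/(8eJ^4)$. On $G''$, during the entire control, method $i$ receives at most $j$ batches, and they contain at most $tN$ items.

Now obtain $\theta'$ from $\theta$ by increasing $m_i$ by $2d/\sqrt N$ and setting $D_i=y^2$, where
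$$y=\max(2,\,2d\sqrt t).$$
This parameter is admissible and has $s=y$. Under it, method $i$ is better than every other method by at least $d/\sqrt N$.

Consider a batch of size $M$ processed by method $i$. Let $Z$ be its total standardized under $\theta$, and put $\gamma=2d\sqrt{M/N}$. The batch contributes to the likelihood ratio of $\theta'$ to $\theta$ the factor
$$y^{-1}\exp\Bigl(\frac{Z^2}2-\frac{(Z-\gamma)^2}{2y^2}\Bigr)\ge y^{-1}e^{-\gamma^2/y^2}.$$
On $G''$ the numbers $\gamma^2$ add up to at most $4d^2t\le y^2$. Since the strategy sees only totals and does not know $D$, we conclude that $\mathbf P_{\theta'}(G'')\ge ay^{-j}$.

On $G''$ at least half of the items are processed by methods other than $i$. So (4.1) at $\theta'$ gives
$$d\le Ae^gy^{j+1}.\tag{4.5}$$

Suppose that $y=2$. By (4.2) we have $d\ge a/\sqrt t$, so (4.5) yields $\tau\le A(g+k)$, and (4.4) is trivial. Suppose that $y=2d\sqrt t$. Then (4.5) yields $j\ln y\ge\tau/2-Ag$, whence
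$$\ln d=\ln(y/2)+\tau/2\ge\tfrac12(1+1/j)\tau-Ag.$$
Since $t_n\le e^{-\tau}+JBe^g/d$, this proves (4.4).

We now compose (4.3) and (4.4), starting from $\tau_{k_0}\ge\frac12\ln N-Ag$, which follows from (4.2). All the coefficients are at most $3/4$, so the additive errors total at most $A(g+k)$. The product of the coefficients is
$$2^{-u-q}\prod_{r=1}^u\Bigl(1+\frac1{r+j_0}\Bigr)=2^{-u-q}\,\frac{u+j_0+1}{j_0+1}\ge\frac kJ\,2^{-k/J}\,\frac{2^{q/J}}{(J+1)(q+1)}\ge ak2^{-k/J}.$$
Here we used $u+q\le(k-q)/J$ and $u+j_0\ge k/J$. △

**Theorem 2.** *Let $p\in\{0,2\}$. Under condition (4.1),*
$$\tau_k\ge a\varphi_p(k)\ln N-Ag,\qquad 1\le k\le K.\tag{4.6}$$
*Consequently, $Q_p(N,K)\ge ae^{ax_p}$ for $p=0,1,2$.*

**Proof.** Iterating (4.2) proves (4.6) for $p=0$, and also for $p=2$ when $k$ is bounded. For larger $k$, put $v=\lceil\log_2k\rceil$ and $k'=k-Jv\ge k/2$. By (4.2) and Lemma 4,
$$\tau_k\ge2^{-v}\tau_{k'}-Ag\ge ak2^{-k/J}\ln N-A(g+k)/k-Ag.$$
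This proves (4.6).

Since $\tau_K<0$, we get $g\ge ax_p$. If the supremum in (1.4) equals $Q\ge1$ for a given strategy, then by (1.2) condition (4.1) holds with $e^g=AQ$. The last assertion follows. △

It remains to show that no bounded number of batches beyond $K_p^*$ suffices for the exact constant.

**Theorem 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for $p=0,1,2$ and all large $N$, the inequality $x_p\ge\varepsilon$ implies $Q_p(N,K)\ge1+\delta$.*

**Proof.** Let $p\in\{0,2\}$. Consider a partition and a strategy $\sigma$ for which the supremum in (1.4) is at most 2, so that (4.1) holds with a constant $g$. In this proof $\kappa,\kappa_1,\kappa_2,\kappa_3$ are positive numbers that may depend on $\varepsilon$ but not on $N$, the partition, or $\sigma$.

If $K\ge2n$, then $\varphi_p(K-n)\ge2^{n/J-1}\varphi_p(K)$. By (4.6) there is therefore $n=n(\varepsilon)$ such that either $K<2n$ or $\tau_{K-n}\ge1$. In both cases the largest batch has at least $\kappa N$ items, where $\kappa=1/(2n)$. We show that such a batch prevents optimality.

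Take $D=(1,0,\ldots,0)$ and restrict the means to $(d/\sqrt N,0,\ldots,0)$ with $|d|\le2C\sqrt N$. This is a one-armed bandit. Write $\mathbf P^d$ for its law and $R'$ for its one-by-one minimax risk. One trial reveals the mean of each of the methods $2,\ldots,J$. Hence
$$R'\ge R_N(D)-2CJ\ge a\sqrt N.\tag{4.7}$$
The parameter interval is compact, the loss is continuous in $d$, and strategies can be mixed. By the minimax theorem, there is a prior $\rho$ under which every one-by-one strategy has average loss at least $R'$.

Apply the initial stage of Section 2 to methods 1 and 2. Give the remaining items to method 1 if it is active, and to method 2 otherwise. Lemma 2 and Chebyshev's inequality give
$$R'/\sqrt N\le A/h+\int_{d<0}\min\bigl(|d|,\,Ae^{2h}/|d|\bigr)\,\rho(\mathrm dd).$$
Choose a large constant $h$ and use (4.7). The integrand is bounded and tends to zero at $0$ and at $-\infty$. So there is a constant $H$ such that
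$$\rho([-H,-1/H])\ge1/H.\tag{4.8}$$

Let $F$ be the event that $\sigma$ gives the largest batch to method 1. For $d_0=2e^g/\kappa$, (4.1) implies $\mathbf P^{d_0}(F)\ge1/2$. The likelihood ratio of $\mathbf P^{d_0}$ to $\mathbf P^0$ has second moment at most $e^{d_0^2}$, so $\mathbf P^0(F)\ge\kappa_1$.

Execute $\sigma$ item by item, and let $W\sqrt N$ be the total income of method 1 up to the middle of the largest batch. Under $\mathbf P^0$, the part of $W$ obtained before this batch has second moment at most 1. With probability at least $\kappa_1/2$, therefore, $F$ holds and this part is at most $(2/\kappa_1)^{1/2}$. The first half of the batch then adds an independent centered Gaussian variable with variance at least $\kappa/3$. For any fixed $b>0$, the event $G=F\cap\{W\le-b\}$ thus satisfies $\mathbf P^0(G)\ge\kappa_2(b)$.

Modify $\sigma$ on $G$ by using method 2 from the middle of the batch to the end of the control. At that moment the likelihood ratio of $\mathbf P^d$ to $\mathbf P^0$ on $G$ is at most $e^{-bd}$ for $d>0$, and at least $e^{-H^2/2}$ for $-H\le d<0$. For $d>0$ the loss grows by at most
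$$\sqrt N\,de^{-bd}\,\mathbf P^0(G)\le\sqrt N\,\mathbf P^0(G)/b.$$
For $d\le0$ it does not grow, and for $-H\le d\le-1/H$ it falls by at least
$$\sqrt N\,\frac{\kappa}{2H}\,e^{-H^2/2}\,\mathbf P^0(G).$$
By (4.8), for a large constant $b$ the average loss falls by at least $\kappa_3\sqrt N$. The modified strategy has average loss at least $R'$, so the maximal loss of $\sigma$ is at least $R'+\kappa_3\sqrt N$. Now apply (4.7) and (1.2). △

Theorems 1–3 prove (1.5) and (1.6).

*Remark 1.* Theorem 2 uses only unit variances for $p=0$, and variances of which all but one are equal to 1 for $p=2$. Theorem 3 uses the fact that the supremum in (1.4) includes methods with zero variance.

## 5. BATCH SIZES CHOSEN DURING THE CONTROL

The proof of Lemma 4 uses the fact that a doubtful method cannot be given a batch of a size suited to it. For two methods this restriction is essential.

**Theorem 4.** *Let $J=2$, let the variances be unknown, and let only batch totals be observed. If the size of each batch may depend on the preceding totals, then for every $K\ge1$ there is a strategy with at most $K$ batches such that $L_N\le Ae^{Ax_0}R_N(D)$ for all admissible $\theta$.*

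**Proof.** Let $T=\min(\lfloor(K-1)/2\rfloor,\lfloor\ln N\rfloor)$. If $T<5$, the claim is trivial. Otherwise use $T$ rounds, in the $r$th of which each method receives a batch of size $n_r$. The difference of the two batch averages is
$$Y_r=\Delta+vZ_r/\sqrt{n_r},\qquad \Delta=m_1-m_2,\quad v^2=D_1+D_2,$$
where the $Z_r$ are independent standard normal variables.

Put $n_1=\dots=n_5=1$, and let $\hat v^2$ be the sample variance of $Y_1,\ldots,Y_4$. Since $3\hat v^2/v^2$ has the $\chi^2_3$ distribution, $y=v/\hat v$ has a finite second moment. For $5\le r<T$, put
$$n_{r+1}=\Bigl\lceil\frac{\varepsilon_r\sqrt N\,\hat v}{|Y_r|+\hat v/\sqrt{n_r}}\Bigr\rceil,\qquad \varepsilon_r=2^{r-T-2}.$$
By induction $n_{r+1}\le\varepsilon_rN+1$, so the rounds use fewer than $N$ items. The remaining items form the last batch, whose method is chosen by the sign of $Y_T$.

Since $|\Delta|\le|Y_r|+v|Z_r|/\sqrt{n_r}$, we have
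$$|\Delta|n_{r+1}\le|\Delta|+\varepsilon_r\sqrt N(\hat v+v|Z_r|).$$
So the expected loss in all rounds is at most $Av\sqrt N$.

Put $d=|\Delta|\sqrt N/v$. If $d<1$, the last batch costs at most $v\sqrt N$. Let $d\ge1$, and put $q_r=\sqrt{N/n_r}$ and $\alpha_r=(1+y)(1+|Z_r|)/\varepsilon_r$. Then $q_{r+1}^2\le\alpha_r\max(d,q_r)$, and induction gives
$$q_T|Z_T|\le\Xi\max\bigl(\sqrt d,\,N^{2^{4-T}}\bigr),\qquad \Xi=|Z_T|\prod_{r=5}^{T-1}\alpha_r^{2^{r-T}}.$$
The exponents in this product add up to less than 1, and $\sum_r2^{r-T}\ln(1/\varepsilon_r)$ is bounded. By independence and Jensen's inequality, $\mathbf E\Xi^2\le A$.

The sign of $Y_T$ can be wrong only if $d\le q_T|Z_T|$. By Markov's inequality, this has probability at most $(\mathbf E\Xi^2+N^{2^{4-T}}\mathbf E\Xi)/d$. A wrong sign costs at most $dv\sqrt N$. Since $N^{2^{4-T}}\le Ae^{Ax_0}$ and $v\le\sqrt2\,s$, the theorem follows from (1.2). △

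*Remark 2.* By Theorems 2 and 4, for $J=2$ and every sufficiently large fixed $K$, adaptively chosen sizes reduce the price by a positive power of $N$. No such gain exists in the model of [6].

## 6. CONCLUSION

For a fixed number of methods and prescribed batch sizes, we have found exactly how fast the number of batches must grow for the minimax risk to be preserved uniformly in the variances. The criterion covers close and distant means together.

This gives an asymptotic answer to the problem of the initial stage posed in [1]. If individual incomes are available in the first batches, initial batches of size about $\sqrt N/\ln N$ meet both requirements: their losses are negligible, and they estimate the variances well enough. If only totals are available, the conflict is real, and it costs $J\log_2\ln\ln N+O(1)$ additional batches.

We have not determined the exact exponent of $N$ in $Q_2(N,K)$ for fixed $K$, nor the value of the price when $K-K_p^*$ stays bounded. The constants in the construction have not been tuned for moderate $N$.
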